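\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bols}{\hat{\beta}_{ols}}
\newcommand{\Remark}{\medskip\noindent\textbf{Remark.} }

\begin{document}

\title{A Higher-Order Perspective on Algorithmic Leveraging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A least-squares problem with $n$ rows and $p$ predictors can be approximated by fitting a weighted random sample of $r$ rows. Ma, Mahoney, and Yu computed the bias and variance of this estimator from the first term of a Taylor series, without bounding the remainder. They found that neither leverage-based nor uniform sampling dominates the other.

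We extend their formulas to every order, with an optimal remainder. Let $\kappa$ be the largest ratio of a row's leverage score to its expected number of draws, so that $\kappa=p/r$ for leverage-based sampling. For arbitrary data, the second-moment matrix of the sampling error is given by the formula of order $m$ up to a relative trace-norm error $(Cm\kappa)^m$, plus an exponentially small term for excluding ill-conditioned samples. Only the absolute constant $C$ can be improved in this rate.

The higher-order terms settle the comparison of the two sampling methods in prediction mean squared error. If $Cp\log(2p)\le r\le n/C$, then on every design leverage-based sampling is at least as good as uniform sampling, up to a factor $1+O((p/r)^3)$. It is strictly better unless the leverage scores are almost equal. The exponent $3$ is exact.
\end{abstract}

\section{Introduction}
\label{sxn:intro}

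When a regression data set has too many rows to process, a common remedy is to fit the model on a random subset. In \emph{algorithmic leveraging}, rows are drawn with probabilities proportional to their leverage scores and are then reweighted~\cite{DMM06}. This method, called LEV, has much better worst-case guarantees than uniform sampling, called UNIF.

Ma, Mahoney, and Yu~\cite{MMY} began the statistical study of these methods. Their main result (Lemmas~1 and~2 of that paper) linearizes the estimator in the sampling weights and expresses its variance as a sandwich matrix plus a remainder. They left open when the remainder is small. From the leading terms they concluded that neither method dominates, although LEV matched or outperformed UNIF in their main simulations. Later work has justified the leading term, both asymptotically~\cite{MZXMM} and in finite samples~\cite{NGDL}.

The leading term cannot separate the two methods in prediction mean squared error (MSE), which is the benchmark of~\cite{MMY}. When $r\ll n$ this term is proportional to $\sum_i h_i/\pi_i$, where $h_i$ are the leverage scores and $\pi_i$ the sampling probabilities. That sum equals $np$ for both LEV and UNIF, whatever the design.

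Our first contribution, Theorem~\ref{thm:main}, is an expansion of the estimator, its bias, and its variance to every order. The error at order $m$ is $(Cm\kappa)^m$ times the leading variance, where $\kappa=\max_i h_i/(r\pi_i)$. This rate contains no logarithm of $n$ or $p$, needs no assumption on the response, and is optimal in both $\kappa$ and $m$. The case $m=1$ already replaces the error $\kappa^{3/2}$ times logarithms, obtained in~\cite{NGDL} relative to the residual sum of squares, by $\kappa^2$.

Our second contribution, Theorem~\ref{thm:dom}, shows that LEV dominates UNIF in prediction MSE up to a relative error of order $(p/r)^3$. Its advantage is at least a constant times an explicit index of the dispersion of the leverage scores. There is no incoherence assumption. An example shows that UNIF can win by a relative margin of order $(p/r)^3$, so the result is sharp.

Section~\ref{sxn:background} fixes notation and reviews earlier work. Section~\ref{sxn:theory} states the results, and Section~\ref{sxn:conc} discusses them. Appendix~\ref{sxn:toy} gives two toy data sets on which the bounds are attained, and Appendix~\ref{sxn:proofs} contains all proofs.

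\section{Background, Notation, and Related Work}
\label{sxn:background}

\subsection{Linear Models and Subsampled Least-squares}

Let $X$ be an $n\times p$ matrix of rank $p$ with no zero row, and let $y\in\mathbb{R}^n$. Let the columns of $U$ be an orthonormal basis of the column space of $X$, let $u_i^T$ be the rows of $U$, and let $H=UU^T$. We write
\[
h_i=H_{ii}=\|u_i\|^2,\qquad \theta_i=u_i/\|u_i\|,\qquad P_i=\theta_i\theta_i^T,\qquad \rho_{ij}=\theta_i^T\theta_j ,
\]
so that $\sum_i h_iP_i=I$. The least-squares solution is $\bols$, with residual $\hat e=(I-H)y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_1$ the trace norm. The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute and may change from line to line.

\emph{Conditional} statements treat $y$ as fixed and arbitrary. \emph{Unconditional} statements assume $y=X\beta_0+\epsilon$, where $\epsilon$ has mean zero and covariance $\sigma^2I$ and is independent of the sampling.

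Draw indices $I_1,\dots,I_r$ independently with probabilities $\pi_i>0$, and let $k_i$ count the draws of row $i$. With $w_i=k_i/(r\pi_i)$ and $W=\operatorname{Diag}(w)$, the weighted sampling estimator is
\[
\tilde\beta=(X^TWX)^{+}X^TWy .
\]
UNIF uses $\pi_i=1/n$, LEV uses $\pi_i=h_i/p$, and the shrinkage method SLEV of~\cite{MMY} uses $\pi_i=\alpha h_i/p+(1-\alpha)/n$. Our small parameters are
\[
\kappa_i=\frac{h_i}{r\pi_i},\qquad \kappa=\max_i\kappa_i,\qquad \delta=3p\,e^{-1/(200\kappa)} .
\]
Since $\sum_i\pi_i\kappa_i=p/r$, we always have $\kappa\ge p/r$. Equality holds for LEV, and $\kappa\le p/(\alpha r)$ for SLEV. Finally, set
\[
A=U^TWU=\sum_{s=1}^r\kappa_{I_s}P_{I_s},\qquad \Delta=A-I,\qquad \cE=\{\|\Delta\|\le 1/2\}.
\]
Rare, nearly singular samples can dominate the moments of $\tilde\beta$. As in~\cite{NLLM,NGDL}, we therefore condition on a well-conditioned sample. We write $\E_*$ and $\Var_*$ for the mean and covariance over the sampling, given $\cE$.

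\subsection{Earlier Work on Bias and Variance}

Raskutti and Mahoney~\cite{RM} bounded the statistical efficiency of sampling estimators up to constant factors. Ma, Zhang, Xing, Ma, and Mahoney~\cite{MZXMM} proved central limit theorems. They showed that $\pi_i\propto\sqrt{h_i}$ minimizes the leading term of the prediction MSE; see also~\cite{CVSK}. Dobriban and Liu~\cite{DL} found limiting efficiencies of sampling for rotationally invariant and elliptical random designs.

The closest finite-sample results are those of Niu, Garg, Derezi\'nski, and Liao~\cite{NGDL}, which build on~\cite{NLLM}. Let $V=\sum_i\kappa_i\hat e_i^2$. Conditionally on a high-probability event, they obtain
\begin{equation}
\label{eqn:ngdl}
\E\|X(\tilde\beta-\bols)\|^2=V+O\!\left(\kappa^{3/2}\frac{\log n}{\log\log n}\right)\|\hat e\|^2
\end{equation}
for LEV and for a debiased variant of the general estimator (their Corollary~4.5 and Theorem~4.4). They also bound the bias. For the unmodified estimator with general $\pi$, their Theorem~4.3 gives an upper bound with the same power $\kappa^{3/2}$ and a different logarithmic factor.

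Closest to our comparison theorem is the work of Mourtada~\cite{Mou} on random-design least-squares, which corresponds to UNIF with $n=\infty$. He showed that uneven sample leverage increases the risk, deduced the lower bound $\sigma^2p/(r-p+1)$, and gave second-order upper bounds under regularity conditions. His results do not concern importance weights or rows that are drawn repeatedly.

\subsection{Additional Related Work}

Several of our tools are borrowed. Lemma~\ref{lem:band} uses the Hoeffding decomposition~\cite{ES} and splits multiplication by a random matrix into parts that raise, preserve, and lower the degree. This is the Fock-space approach to matrix moments; see~\cite{Buc} and, more recently,~\cite{BKNPW,Hei}. Song~\cite{Song} uses Neumann series to correct regression adjustments in randomized experiments. The proof of Theorem~\ref{thm:dom} uses Lindeberg's replacement method~\cite{Cha} and classical Gauss quadrature.

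\section{Higher-Order Bias and Variance Analysis}
\label{sxn:theory}

This section has three parts.
\begin{itemize}
\item Section~\ref{sxn:all} expands a general weighted sampling estimator to every order.
\item Section~\ref{sxn:explicit} evaluates the first two orders in closed form.
\item Section~\ref{sxn:dom} compares LEV with UNIF on arbitrary designs.
\end{itemize}

\subsection{General Weighted Sampling Estimators}
\label{sxn:all}

We measure the sampling error by $d=U^TX(\tilde\beta-\bols)$, so that $\|d\|=\|X(\tilde\beta-\bols)\|$. Define
\[
g=U^TW\hat e,\qquad T_k=(-\Delta)^kg,\qquad \Omega=\E\,gg^T=\sum_i\kappa_i\hat e_i^2P_i,\qquad V=\tr\Omega .
\]
On $\cE$ we have $d=A^{-1}g$, and $T_k$ is the Taylor term of degree $k+1$ in $w-\one$. In these coordinates $T_0$ is the linear term of~\cite{MMY}, and $\Omega$ is their sandwich matrix. The following theorem is proved in Appendix~\ref{sxn:pf-main}.

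\begin{theorem}
\label{thm:main}
Suppose that $\delta\le1/2$. Then $\Prob[\cE]\ge1-\delta$, and for every $y$ and every integer $1\le m\le1/(400\kappa)$,
\begin{align}
\E_*\Big\|d-\sum_{k<m}T_k\Big\|^2&\le 8\,(18m\kappa)^m\,V, \label{eqn:path}\\
\Big\|\E_*d-\sum_{k<m}\E T_k\Big\|^2&\le\big[(Cm\kappa)^m+C\delta^2\big]V, \label{eqn:bias}\\
\Big\|\E_*dd^T-\sum_{j+k<2m}\E T_jT_k^T\Big\|_1&\le\big[(Cm\kappa)^m+C\delta\big]V. \label{eqn:var}
\end{align}
\end{theorem}

\Remark The expectations of the Taylor terms involve no conditioning and no inverse of a random matrix. They are finite sums over tuples of rows. For fixed $m$, we have $\delta\le\kappa^m$ once $\kappa\log(2p)$ is small enough. For LEV and SLEV this means $r$ of order $p\log(2p)$.

\Remark For $m=1$, Eqn.~(\ref{eqn:path}) says that the Taylor remainder of~\cite{MMY} has mean square at most $144\kappa$ times that of the linear term. Proposition~\ref{prop:anova} shows that the rate $(Cm\kappa)^m$ in Eqns.~(\ref{eqn:path}) and~(\ref{eqn:var}) is optimal for every $p\ge2$.

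\Remark The unweighted estimator LEVUNW of~\cite{MMY} is the weighted estimator for the data $(D_\pi^{1/2}X,D_\pi^{1/2}y)$, where $D_\pi=\operatorname{Diag}(\pi)$. Theorem~\ref{thm:main}, applied to these data, expands it around the full-sample weighted solution.

\medskip
The dimension enters Theorem~\ref{thm:main} only through $\kappa$ and the event $\cE$. If small eigenvalues are clipped, the expansion survives even when rank is lost. Let $\chi(x)=1/\max(x,1/2)$, and define $\tilde\beta_{clip}$ by $U^TX\tilde\beta_{clip}=\chi(A)U^TWy$. This estimator equals $\tilde\beta$ on $\cE$.

\begin{proposition}
\label{prop:clip}
For $1\le m\le1/(400\kappa)$, with no conditioning and no assumption on $\delta$,
\[
\E\Big\|U^TX(\tilde\beta_{clip}-\bols)-\sum_{k<m}T_k\Big\|^2\le(Cm\kappa)^mV+6e^{-1/(200\kappa)}\|X\bols\|^2 .
\]
\end{proposition}

\subsection{First-order and Second-order Formulas}
\label{sxn:explicit}

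In this subsection we assume $\delta\le1/2$ and $\kappa\le1/800$. Both corollaries are proved in Appendix~\ref{sxn:pf-cor}. The first puts an error bound on the variance formulas of~\cite{MMY}.

\begin{corollary}
\label{cor:first}
Conditionally on $y$, we have $\|\Var_*[d]-\Omega\|_1\le C(\kappa+\delta)V$. Unconditionally, $\E[\tilde\beta\mid\cE]=\beta_0$, and
\[
\Big\|\sigma^{-2}\Var[U^TX\tilde\beta\mid\cE]-I-\sum_i(1-h_i)\kappa_iP_i\Big\|_1\le C(\kappa+\delta)\sum_i(1-h_i)\kappa_i .
\]
\end{corollary}

\Remark Lemma~2 in the arXiv version of~\cite{MMY} has $(1-h_i)^2$ in place of $1-h_i$. The first power is correct, because $\E\hat e_i^2=\sigma^2(1-h_i)$. For the sample mean, for instance, the remainder vanishes and the variance is exactly $\sigma^2\{1/n+(1-1/n)/r\}$.

\medskip
For the next order, let $\bar\kappa_i=\sum_j\kappa_jh_j\rho_{ij}^2$, which is a weighted average of the $\kappa_j$. Define the normalized prediction MSE
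\[
\cR(\pi)=\sigma^{-2}\,\E\big[\|X(\tilde\beta-\beta_0)\|^2\,\big|\,\cE\big],
\]
which does not depend on $\beta_0$.

\begin{corollary}
\label{cor:second}
Conditionally on $y$,
\begin{align*}
\E_*\|d\|^2={}&\sum_i\kappa_i\hat e_i^2\Big(1-\frac1r-2\kappa_i+3\bar\kappa_i\Big)\\
&+3\sum_{i,j}\kappa_i\kappa_j\hat e_i\hat e_jH_{ij}(1+\rho_{ij}^2)+O\big((\kappa^2+\delta)V\big).
\end{align*}
Unconditionally,
\[
\cR(\pi)=p+\sum_i\kappa_i\Big(1-h_i-\frac1r-2\kappa_i+3\bar\kappa_i\Big)+O\Big((\kappa^2+\delta)\Big(p+\sum_i\kappa_i\Big)\Big).
\]
\end{corollary}

\subsection{Leveraging Versus Uniform Sampling}
\label{sxn:dom}

Both LEV and UNIF satisfy $\sum_i\kappa_i=np/r$ and $\sum_i\kappa_i\bar\kappa_i=\sum_i\kappa_i^2$. Whenever Corollary~\ref{cor:second} applies to UNIF, it therefore gives
\begin{equation}
\label{eqn:gap}
\cR_{UNIF}-\cR_{LEV}=\frac nr\Big(\frac nr-1\Big)\sum_i\Big(h_i-\frac pn\Big)^2+O\Big((\kappa^2+\delta)\Big(p+\frac{np}r\Big)\Big),
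\end{equation}
with $\kappa$ and $\delta$ computed for UNIF. The explicit term favors LEV for all $r<n$.

Eqn.~(\ref{eqn:gap}) is not informative when some leverage scores are large, since $\kappa=n\max_ih_i/r$ for UNIF. It is also not informative when the scores are nearly equal. The next theorem, proved in Appendix~\ref{sxn:pf-dom}, covers both cases. It uses the dispersion index
\[
D=\frac1p\sum_{i=1}^n\min\Big\{\frac nr\Big(h_i-\frac pn\Big)^2,\ \Big|h_i-\frac pn\Big|\Big\}.
\]

\begin{theorem}
\label{thm:dom}
There are absolute constants $c,C>0$ such that the following holds for every design $X$ and every $r$ with $Cp\log(2p)\le r\le n/C$. If $\cF$ is any event determined by the uniform draws, with $\Prob[\cF]\ge1-\eta$, then
\[
\max_{\|X\beta_0\|^2\le n\sigma^2}\E\big[\|X(\tilde\beta_{UNIF}-\beta_0)\|^2\one_{\cF}\big]
\ \ge\ \Big(1+cD-C\frac{p^3}{r^3}-C\sqrt\eta\Big)\,\sigma^2\cR_{LEV}.
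\]
\end{theorem}

\Remark The risk $\cR_{LEV}$ is that of LEV when an ill-conditioned sample, which has probability at most $3pe^{-r/(200p)}$, is redrawn. The event $\cF$ lets UNIF discard any samples it likes of the same total probability. The term $\sqrt\eta$ is then absorbed into $p^3/r^3$. One may also take $\eta=0$. The maximum over $\beta_0$, which limits the signal-to-noise ratio to one, matters only if UNIF can lose rank on $\cF$. Otherwise the bound holds for every $\beta_0$.

\Remark Apart from the term in $\eta$, LEV is strictly better as soon as $D\ge C(p/r)^3$. Proposition~\ref{prop:cubic} shows that the cubic term cannot be reduced in order.

\Remark The theorem concerns the unconditional prediction MSE. It does not order the two covariance matrices, or the errors for a fixed $y$, so it does not contradict the incomparability found in~\cite{MMY}. Nor does it say that LEV is the best choice of $\pi$; compare~\cite{MZXMM}.

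\section{Discussion and Conclusion}
\label{sxn:conc}

A single parameter, $\kappa$, controls the accuracy of the Taylor analysis of algorithmic leveraging at every order. For prediction with $r\ll n$, LEV and UNIF tie at first order, and the second order favors LEV. The third order can favor UNIF, but only when the leverage scores are so nearly equal that the net gain is $O((p/r)^3)$. This agrees qualitatively with the simulations in~\cite{MMY}, where the two methods were similar for Gaussian predictors and LEV was better for heavy-tailed ones.

We have not optimized the constants. We also do not know whether Theorem~\ref{thm:dom} extends, for all designs, to sample sizes approaching $r=n$, where the explicit term in Eqn.~(\ref{eqn:gap}) changes sign.

\appendix

\section{Sharpness on Toy Data}
\label{sxn:toy}

The two propositions below are proved in Appendices~\ref{sxn:pf-anova} and~\ref{sxn:pf-cubic}.

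\medskip\noindent
\textbf{Example 1: One-way Layout.} Let $p\ge2$, and let the columns of $X$ be the indicators of $p$ disjoint groups of equal size. LEV and UNIF coincide, and $\kappa=p/r$. Every group must be sampled for $\cE$ to occur. By the coupon collector's problem, the order $p\log p$ required of $r$ in Theorem~\ref{thm:main} is thus necessary.

\begin{proposition}
\label{prop:anova}
In Example~1, under the hypotheses of Theorem~\ref{thm:main}, the left side of Eqn.~(\ref{eqn:path}) is at least $\frac13(m\kappa/12)^mV$. The left side of Eqn.~(\ref{eqn:var}) is at least $[(m\kappa/12)^m-C\delta]V$.
\end{proposition}

\noindent
\textbf{Example 2: Axes and Diagonals.} Let $p$ be even and let $3p$ divide $n$. Split $\mathbb{R}^p$ into $p/2$ orthogonal planes. In each plane, with orthonormal basis $e,e'$, list the six unit vectors
\[
e,\quad e,\quad e',\quad e',\quad (e+e')/\sqrt2,\quad (e-e')/\sqrt2 .
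\]
Let $\theta_1,\dots,\theta_n$ repeat each entry of these lists $n/(3p)$ times. For $|b|\le1/4$, put $\ell_i=1+b$ for the axes and $\ell_i=1-2b$ for the diagonals, and let $X$ have rows $\sqrt{p\ell_i/n}\,\theta_i^T$. Then $X^TX=I$ and $h_i=p\ell_i/n$.

\begin{proposition}
\label{prop:cubic}
In Example~2, let $r\ge Cp\log(2p)$, $n\ge r^5$, and $b=p/(18r)$. Then
\[
\frac{\cR_{LEV}}{\cR_{UNIF}}=1+\frac1{162}\,\frac{p^3}{r^3}+O\Big(\frac{p^4}{r^4}\Big),
\]
and $\Prob[\cE^c]\le(p/r)^8$ for both methods.
\end{proposition}

\section{Proofs of the Main Results}
\label{sxn:proofs}

\subsection{A Dimension-free Moment Bound}

Write $Z_s=\kappa_{I_s}P_{I_s}$ and $\xi_s=Z_s-I/r$, so that $\Delta=\sum_s\xi_s$. Since $1/r\le\kappa$,
\begin{equation}
\label{eqn:xi}
\E\xi_s=0,\qquad\|\xi_s\|\le\kappa,\qquad\sum_s\E\xi_s^2=\sum_i\kappa_ih_iP_i-\frac Ir\preceq\kappa I .
\end{equation}
Let $\E_s$ average over $I_s$ alone. Every vector-valued function $Y$ of the draws has an orthogonal Hoeffding decomposition $Y=\sum_JY_J$. Here $Y_J$ depends only on $(I_s)_{s\in J}$, and $\E_sY_J=0$ for $s\in J$. Let $\cH_k$ be spanned by the components with $|J|=k$. The \emph{degree} of $Y$ is the largest $|J|$ with $Y_J\ne0$. We write $\|Y\|_{L^2}^2=\E\|Y\|^2$.

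\begin{lemma}
\label{lem:band}
Let $\kappa\le1$.
\begin{enumerate}
\item[(i)] If $Y$ has degree less than $k$ and $k\kappa\le1$, then $\|\Delta Y\|_{L^2}\le3\sqrt{k\kappa}\,\|Y\|_{L^2}$.
\item[(ii)] Let $\mathcal{L}$ be a product of $k$ factors $\Delta$ and any number of deterministic matrices of norm at most one. If $Y\in\cH_0$ or $Y\in\cH_1$, then $|\E\,Y^T\mathcal{L}Y|\le C_k\,\kappa^{\lceil k/2\rceil}\|Y\|_{L^2}^2$.
\item[(iii)] If $Y$, of any dimension, has degree at most $1/(200\kappa)$, then $\E\|Y\|^2\one_{\cE^c}\le\delta\|Y\|_{L^2}^2$.
\end{enumerate}
Parts (i) and (ii) also hold for $\Delta\otimes I$ and for partial sums of the $\xi_s$.
\end{lemma}

\begin{proof}
Split multiplication by $\Delta$ as $\Delta_++\Delta_0+\Delta_-$, where
\[
\Delta_+Y_J=\sum_{s\notin J}\xi_sY_J,\qquad
\Delta_0Y_J=\sum_{s\in J}(1-\E_s)\xi_sY_J,\qquad
\Delta_-Y_J=\sum_{s\in J}\E_s\xi_sY_J .
\]
The summands are Hoeffding components indexed by $J\cup\{s\}$, $J$, and $J\setminus\{s\}$, respectively. Let $Y\in\cH_j$. Orthogonality, the Cauchy--Schwarz inequality, and Eqn.~(\ref{eqn:xi}) give
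\begin{align*}
\|\Delta_+Y\|_{L^2}^2&=\sum_{|K|=j+1}\Big\|\sum_{s\in K}\xi_sY_{K\setminus\{s\}}\Big\|_{L^2}^2\\
&\le(j+1)\sum_{|J|=j}\sum_{s\notin J}\|\xi_sY_J\|_{L^2}^2\le(j+1)\kappa\|Y\|_{L^2}^2 ,
\end{align*}
because $\xi_s$ is independent of $Y_J$ for $s\notin J$. Each $1-\E_s$ is an orthogonal projection, so $\Delta_0$ has norm at most $j\kappa$ on $\cH_j$. Multiplication by $\Delta$ is self-adjoint, so $\Delta_-$ is the adjoint of $\Delta_+$ and has norm at most $\sqrt{j\kappa}$ on $\cH_j$. Each of the three operators sends distinct $\cH_j$ to orthogonal subspaces. On functions of degree less than $k$, their sum therefore has norm at most $2\sqrt{k\kappa}+k\kappa$. This proves (i).

For (ii), split every factor $\Delta$ in this way. A term contributes only if it contains $\Delta_+$ and $\Delta_-$ equally often. For odd $k$ it must then contain $\Delta_0$, which costs a factor of order $\kappa$ rather than $\sqrt\kappa$.

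For (iii), let $q=\lfloor1/(200\kappa)\rfloor$, and let $e_1,\dots,e_p$ be the standard basis. Since $\one_{\cE^c}\le\tr(2\Delta)^{2q}$, applying (i) $q$ times, with $k\kappa\le1/100$, gives
\[
\E\|Y\|^2\one_{\cE^c}\le\sum_{j=1}^p\|(2\Delta\otimes I)^q(e_j\otimes Y)\|_{L^2}^2\le p\,(0.36)^q\|Y\|_{L^2}^2 .
\]
Finally, $(0.36)^q\le e^{-q}\le3e^{-1/(200\kappa)}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:clip}}
\label{sxn:pf-main}

Lemma~\ref{lem:band}(iii) with $Y=1$ gives $\Prob[\cE^c]\le\delta$. For any integrable $N$,
\[
\E_*N-\E N=\frac{\Prob[\cE^c]\,\E N-\E N\one_{\cE^c}}{\Prob[\cE]} .
\]
If $Y$ and $Y'$ have degree at most $1/(200\kappa)$, part (iii) and the Cauchy--Schwarz inequality thus give
\begin{equation}
\label{eqn:uncond}
\|\E_*YY'^T-\E YY'^T\|_1\le4\delta\,\|Y\|_{L^2}\|Y'\|_{L^2}.
\end{equation}
The vector $g$ has degree at most one, and $\|g\|_{L^2}^2=V$. Hence $T_k$ has degree at most $k+1$, and part (i) gives
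\begin{equation}
\label{eqn:Tk}
\|T_k\|_{L^2}^2\le(9\kappa)^k(k+1)!\,V\le(18k\kappa)^kV\le(0.09)^kV\qquad(1\le k\le2m).
\end{equation}
On $\cE$, the remainder $R_k=d-\sum_{j<k}T_j$ equals $A^{-1}T_k$, so $\|R_k\|\le2\|T_k\|$. As $\Prob[\cE]\ge1/2$, this proves Eqn.~(\ref{eqn:path}). Eqn.~(\ref{eqn:bias}) follows from Jensen's inequality and Eqn.~(\ref{eqn:uncond}) with $Y=T_k$ and $Y'=1$, summed over $k<m$.

For the second moment, use the identity
\[
dd^T-\sum_{j+k<2m}T_jT_k^T=\sum_{j<2m}T_jR_{2m-j}^T+R_{2m}R_0^T .
\]
By Eqn.~(\ref{eqn:Tk}), the trace norm of each of the $2m+1$ terms on the right has $\E_*$-mean at most $8(36m\kappa)^mV$. By Eqn.~(\ref{eqn:uncond}), replacing $\E_*$ by $\E$ in the sum on the left costs at most $4\delta V\sum_{j,k}(0.3)^{j+k}$. This proves Eqn.~(\ref{eqn:var}).

For Proposition~\ref{prop:clip}, let $v=U^TX\bols$. Then
\[
U^TX(\tilde\beta_{clip}-\bols)=\chi(A)g+(\chi(A)A-I)v .
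\]
Treating $x\ge1/2$ and $0\le x<1/2$ separately, we have
\[
\Big|\chi(x)-\sum_{k<m}(1-x)^k\Big|\le4^m|1-x|^m,\qquad|x\chi(x)-1|\le|2(1-x)|^q ,
\]
with $q$ as above. The mean squared error in question is therefore at most $2\cdot16^m\|T_m\|_{L^2}^2+2\|(2\Delta)^qv\|_{L^2}^2$. Eqn.~(\ref{eqn:Tk}) bounds the first term, and Lemma~\ref{lem:band}(i) bounds the second by $2e^{-q}\|v\|^2$. \qed

\subsection{Proofs of Corollaries~\ref{cor:first} and~\ref{cor:second}}
\label{sxn:pf-cor}

Write $g=\sum_s\gamma_s$, where the vectors $\gamma_s=u_{I_s}\hat e_{I_s}/(r\pi_{I_s})$ have mean zero. Then $\E T_0=0$, and $\E T_1T_0^T=-\sum_s\E\xi_s\gamma_s\gamma_s^T$ has trace norm at most $\kappa V$. Theorem~\ref{thm:main} with $m=1$ now bounds both $\|\E_*dd^T-\Omega\|_1$ and $\|\E_*d\|^2$ by $C(\kappa+\delta)V$. This gives the conditional part of Corollary~\ref{cor:first}.

On $\cE$, under the model, $U^TX(\tilde\beta-\beta_0)=U^T\epsilon+d$, and $d$ is linear in $(I-H)\epsilon$. Given the draws, the two summands are centered and uncorrelated. Averaging the bound on $\E_*dd^T-\Omega$ over $y$ gives the unconditional part.

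Next take the trace in Eqn.~(\ref{eqn:var}) with $m=2$. Lemma~\ref{lem:band}(ii) gives $\E g^T\Delta^3g=O(\kappa^2V)$, so
\[
\E_*\|d\|^2=V-2\,\E g^T\Delta g+3\,\E\|\Delta g\|^2+O((\kappa^2+\delta)V).
\]
By independence, $\E g^T\Delta g=\sum_i\kappa_i\hat e_i^2(\kappa_i-1/r)$, and
\[
\E\|\Delta g\|^2=r\,\E\|\xi_1\gamma_1\|^2+r(r-1)\big(\E\|\xi_2\gamma_1\|^2+\|\E\xi_1\gamma_1\|^2+\E\gamma_1^T\xi_2\xi_1\gamma_2\big).
\]
The first term is at most $\kappa^2V$. Multiplied by $r^2$, the three terms in parentheses equal
\[
\sum_i\kappa_i\hat e_i^2\Big(\bar\kappa_i-\frac1r\Big),\qquad
\Big\|\sum_i\kappa_i\hat e_iu_i\Big\|^2,\qquad
\sum_{i,j}\kappa_i\kappa_j\hat e_i\hat e_jH_{ij}\rho_{ij}^2 .
\]
The first two are at most $\kappa V$. The third is bounded in absolute value by the first, by the Cauchy--Schwarz inequality. Replacing $r(r-1)$ by $r^2$ thus costs $O(\kappa^2V)$, which proves the conditional formula.

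To average over $y$, use $\E\hat e_i\hat e_j=\sigma^2(I-H)_{ij}$. The double sum contributes $O(\sigma^2\kappa^2p)$, since $\sum_{i,j}H_{ij}^2=\sum_ih_i=p$. The terms $\sigma^2\kappa_ih_i(1/r+2\kappa_i-3\bar\kappa_i)$ also sum to $O(\sigma^2\kappa^2p)$. This proves the unconditional formula. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}
\label{sxn:pf-dom}

The Taylor series may be useless for UNIF. We instead bound its loss from below by a bounded smooth function of the sample, and then exchange uniform draws for leverage draws one at a time.

\paragraph{Step 1: Formulas for the risk.}
For general $\pi$, let $B=U^TW^2U$ and $Q_m(x)=\sum_{k<2m}(k+1)(1-x)^k$. The proof of Eqn.~(\ref{eqn:var}) used only that $g$ has degree at most one, with $V=\|g\|_{L^2}^2$. Apply it to $U^TW\epsilon$, take the trace, and average over $\epsilon$. For $m\le4$, under the hypotheses of Theorem~\ref{thm:main}, this gives
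\begin{equation}
\label{eqn:riskpoly}
\cR(\pi)=\E\tr Q_m(A)B+O\big((\kappa^m+\delta)\,\E\tr B\big).
\end{equation}
In the same way, Eqn.~(\ref{eqn:Tk}) gives $\E\tr\Delta^6B\le C\kappa^3\,\E\tr B$.

Let $A_k=Z_1+\dots+Z_k$. For a function $\psi$ and $j\in\{1,2\}$, put
\[
a_i^{(j)}(\psi)=\E\,\theta_i^T\psi(A_{r-j}+j\kappa_iP_i)\theta_i .
\]
Write $k_i^2=k_i+k_i(k_i-1)$, and condition on one or two draws being equal to $i$. This yields
\begin{equation}
\label{eqn:palm}
\begin{aligned}
\E\tr\psi(A)A&=\sum_ih_i\,a_i^{(1)}(\psi),\\
\E\tr\psi(A)B&=\sum_i\kappa_i\,a_i^{(1)}(\psi)+\Big(1-\frac1r\Big)\sum_ih_i\,a_i^{(2)}(\psi).
\end{aligned}
\end{equation}

For the rest of the proof, set
\[
\kappa=\frac pr,\qquad t=\frac rn,\qquad t'=\frac{r-1}n,\qquad\lambda_i=\frac{h_i}t,\qquad z_i=\lambda_i-\kappa .
\]
A uniform draw adds $\lambda_iP_i$ to $A$ with probability $1/n$. A leverage draw adds $\kappa P_i$ with probability $h_i/p$. Both have mean $I/r$. Superscripts $\mathrm{u}$ and $\mathrm{lev}$ distinguish the two methods. The hypothesis on $r$ lets us take $\kappa$ and $t$ below any fixed constant, and $\delta\le\kappa^3$ for LEV.

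We have $z_i\ge-\kappa$, $\sum_iz_i=0$, and $pD=t\sum_i\min(z_i^2,|z_i|)$. Put
\[
M=\sum_ih_i\min(|z_i|,1).
\]
By the Cauchy--Schwarz inequality, $t\sum_i\min(|z_i|,1)\le\sqrt{rpD}=p\sqrt{D/\kappa}$. Since $h_i=t(\kappa+z_i)$ and $h_i-p/n=tz_i$, it follows that
\begin{equation}
\label{eqn:M}
\kappa M+\kappa^2\sum_i|h_i-p/n|\le2p\big(\kappa D+\kappa^{3/2}\sqrt D\big).
\end{equation}

\paragraph{Step 2: Bounded minorants.}
Let $\mathcal{C}$ be the class of finite positive combinations of the functions $e^{-\tau x}$, $\tau>0$. For $j\in\{1,2\}$ and $x>0$,
\[
x^{-j}=\int_0^\infty e^{-\tau(x-1)}\,\tau^{j-1}e^{-\tau}\,d\tau .
\]
Apply the three-point Gauss rule for the weight $\tau^{j-1}e^{-\tau}$. It has positive nodes and weights and is exact for polynomials of degree at most five. The sixth $\tau$-derivative of $e^{-\tau(x-1)}$ is nonnegative, so this function lies above its Hermite interpolant at the nodes. The rule therefore underestimates the integral. We obtain fixed functions $f,\varphi\in\mathcal{C}$ with
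\[
f(x)\le x^{-1},\qquad\varphi(x)\le x^{-2}\qquad(x>0).
\]
By exactness, $f$ and $\varphi$ agree with $x^{-1}$ and $x^{-2}$ through fifth order at $x=1$. Taylor's theorem gives, for all $x\ge0$,
\begin{equation}
\label{eqn:contact}
|\varphi(x)-Q_m(x)|\le C(x-1)^{2m}\quad(m=2,3),\qquad|x\varphi(x)-f(x)|\le C(x-1)^6 .
\end{equation}
For either sampling method, define
\[
\Phi=\E\tr f(A)+t'\sum_ih_i\,a_i^{(2)}(\varphi).
\]

\paragraph{Step 3: A lower bound for UNIF.}
For uniform sampling, $tB=A+B'$, where $B'=\sum_ik_i(k_i-1)\lambda_iP_i$. Draw $v_0=U^TX\beta_0$ uniformly from the sphere of radius $\sigma\sqrt n$, independently of everything else. Fix the sample, let $\Pi$ be the orthogonal projection onto $\ker A$, and put $\tilde v=U^TX\tilde\beta$.

The normal equations give $(I-\Pi)(\tilde v-v_0)=A^+U^TW\epsilon$. Changing the sign of $\Pi v_0$ preserves both the law of $v_0$ and the sampled responses, so
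\[
\E\|\Pi(\tilde v-v_0)\|^2\ge\E\|\Pi v_0\|^2=(n\sigma^2/p)\tr\Pi .
\]
Given the sample, we therefore have
\[
\frac t{\sigma^2}\E\|\tilde v-v_0\|^2\ge\tr A^++\frac{\tr\Pi}\kappa+\tr (A^+)^2B'\ge\tr f(A)+\tr\varphi(A)B' .
\]
The last step uses $1/\kappa\ge f(0)$ and $B'\Pi=0$. By the calculation behind Eqn.~(\ref{eqn:palm}), the right side has mean $\Phi^{\mathrm u}$. It is at most $C(p+\tr B')$. Expanding the square of $\tr B'=\sum_{s\ne s'}\lambda_{I_s}\one\{I_s=I_{s'}\}$ gives
\[
\E(\tr B')^2\le(tp)^2+(4t+2)\sum_ih_i^2\le7p^2 .
\]
Discarding $\cF^c$ thus costs at most $Cp\sqrt\eta$. A maximum is at least an average, so
\begin{equation}
\label{eqn:unif}
\frac t{\sigma^2}\max_{\|X\beta_0\|^2\le n\sigma^2}\E\big[\|X(\tilde\beta_{UNIF}-\beta_0)\|^2\one_\cF\big]\ge\Phi^{\mathrm u}-Cp\sqrt\eta .
\end{equation}

\paragraph{Step 4: The risk of LEV.}
For LEV, $t\,\E\tr B\le2p$. Eqns.~(\ref{eqn:riskpoly}), (\ref{eqn:palm}), and~(\ref{eqn:contact}), together with the sixth-moment bounds, give
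\begin{align*}
t\,\cR_{LEV}&=\frac pn\sum_ia_i^{(1)}(\varphi)+t'\sum_ih_i\,a_i^{(2)}(\varphi)+O(p\kappa^3),\\
\E\tr f(A)&=\sum_ih_i\,a_i^{(1)}(\varphi)+O(p\kappa^3).
\end{align*}
Write $A_{r-1}+\kappa P_i-I=\Delta'+\zeta_i$, where $\Delta'=\sum_{s<r}\xi_s$ and $\zeta_i=\kappa P_i-I/r$. Then $\|\zeta_i\|\le\kappa$ and $\E\Delta'^2=(1-1/r)(\kappa-1/r)I$. Eqn.~(\ref{eqn:contact}) with $m=2$ and Lemma~\ref{lem:band}(ii) show that
\[
a_i^{(1)}(\varphi)=1-2(\kappa-1/r)+3(\kappa-1/r)+O(\kappa^2),
\]
uniformly in $i$. The main term does not depend on $i$, and $\sum_i(h_i-p/n)=0$. Hence
\begin{equation}
\label{eqn:lev}
t\,\cR_{LEV}=\Phi^{\mathrm{lev}}+O\Big(p\kappa^3+\kappa^2\sum_i|h_i-p/n|\Big).
\end{equation}

\paragraph{Step 5: Exchanging one draw.}
Call $S$ a \emph{hybrid sum} if it is a sum of independent draws, each of either type. Let $\Psi$ be a scalar-valued or matrix-valued function of a positive semidefinite matrix, and put
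\[
\Gamma_i(\lambda)=\E[\Psi(S+\lambda P_i)-\Psi(S)]/\lambda .
\]
For one further independent draw,
\begin{equation}
\label{eqn:swap}
\E\Psi(S+Z^{\mathrm u})-\E\Psi(S+Z^{\mathrm{lev}})=\frac1r\sum_ih_i\big(\Gamma_i(\lambda_i)-\Gamma_i(\kappa)\big).
\end{equation}
Say that $\Psi$ is \emph{$L$-smooth} if the first two derivatives of $\lambda\mapsto\Psi(S+\lambda P)$ have trace norm at most $L$, for all $S\succeq0$, all $\lambda\ge0$, and all rank-one orthogonal projections $P$. In that case $\Gamma_i$ is bounded by $L$ and is $L$-Lipschitz. If $S$ and $S'$ are hybrid sums with the same number $k\le r$ of terms, Eqn.~(\ref{eqn:swap}) then gives
\begin{equation}
\label{eqn:lip}
\|\E\Psi(S)-\E\Psi(S')\|_1\le2LM .
\end{equation}
Duhamel's formula states that, with $K=S+\lambda P$,
\[
\partial_\lambda^je^{-\tau K}=(-1)^jj!\int_{\tau_0+\dots+\tau_j=\tau}e^{-\tau_0K}Pe^{-\tau_1K}\cdots Pe^{-\tau_jK},
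\]
where the simplex has volume $\tau^j/j!$. Therefore
\begin{equation}
\label{eqn:duhamel}
\|\partial_\lambda^je^{-\tau K}\|_1\le\tau^j\qquad(j\ge1),
\end{equation}
and every member of $\mathcal{C}$ is $L$-smooth, as a matrix function, for some $L$. Below we use only finitely many fixed members of $\mathcal{C}$, so all constants remain absolute.

Let $F\in\mathcal{C}$, let $S$ be a hybrid sum with between $r-3$ and $r$ terms, and put $G_i(\lambda)=\E\tr F(S+\lambda P_i)$. We claim that there are $\omega_i\ge0$ with $\sum_ih_i\omega_i\le CM$ such that
\begin{equation}
\label{eqn:curv}
F''(1+\lambda)\le G_i''(\lambda)\le F''(1)+C\kappa+\omega_i\qquad(\lambda\ge0).
\end{equation}
To see this, let $\mu(\tau)=\theta_i^Te^{-\tau(S+\lambda P_i)}\theta_i$. Then
\[
\partial_\lambda^2\tr e^{-\tau(S+\lambda P_i)}=-\tau\,\partial_\lambda\mu(\tau)=\tau\int_0^\tau\mu(\nu)\mu(\tau-\nu)\,d\nu .
\]
In particular, $\mu(\tau)$ decreases in $\lambda$. Jensen's inequality for the spectral measure at $\theta_i$ gives
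\[
e^{-\nu(\theta_i^TS\theta_i+\lambda)}\le\mu(\nu)\le\mu(\tau)^{\nu/\tau}\qquad(0\le\nu\le\tau).
\]
Use $\E S\preceq I$ and Jensen's inequality once more, and sum over the exponentials in $F$. This gives
\[
F''(1+\lambda)\le G_i''(\lambda)\le\theta_i^T\,\E F''(S)\,\theta_i .
\]
Let $S'$ have as many terms as $S$, all of them leverage draws. Then $\|\E(S'-I)\|$ and $\|\E(S'-I)^2\|$ are $O(\kappa)$, so Taylor's theorem gives $\|\E F''(S')-F''(1)I\|\le C\kappa$. By Eqn.~(\ref{eqn:lip}), the matrix $N=\E F''(S)-\E F''(S')$ has $\|N\|_1\le CM$. Take $\omega_i=|\theta_i^TN\theta_i|$. Since $\sum_ih_iP_i=I$, every symmetric $N$ satisfies
\begin{equation}
\label{eqn:diag}
\sum_ih_i|\theta_i^TN\theta_i|\le\|N\|_1 ,
\end{equation}
and the claim follows. As $z_i\le\kappa$ implies $|z_i|\le\kappa$, we also obtain
\begin{equation}
\label{eqn:light}
\sum_{i:\,z_i\le\kappa}h_i|z_i|(\kappa+\omega_i)\le C\kappa M .
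\end{equation}

\paragraph{Step 6: Leverage draws reduce the trace.}
We show that for $F\in\mathcal{C}$ and $k\in\{r-2,r\}$,
\begin{equation}
\label{eqn:trace}
\E\tr F(A_k^{\mathrm u})-\E\tr F(A_k^{\mathrm{lev}})\ge cpD-C\kappa M .
\end{equation}
Use Eqn.~(\ref{eqn:swap}) with $\Psi=\tr F$, and let $\Gamma(\lambda)=(F(1+\lambda)-F(1))/\lambda$. Then
\[
\Gamma_i'(\lambda)-\Gamma'(\lambda)=\int_0^1\nu\,\big[G_i''(\nu\lambda)-F''(1+\nu\lambda)\big]\,d\nu .
\]
By Eqn.~(\ref{eqn:curv}), this is nonnegative for all $\lambda$, and it is at most $C\kappa+\omega_i$ for $\lambda\le\kappa$. Integrate between $\kappa$ and $\lambda_i$, and apply Eqn.~(\ref{eqn:light}). The sum in Eqn.~(\ref{eqn:swap}) is then at least
\[
\sum_ih_i\big(\Gamma(\lambda_i)-\Gamma(\kappa)\big)-C\kappa M=t\sum_i\big[F(1+\kappa+z_i)-F(1+\kappa)\big]-C\kappa M ,
\]
where we used $h_i=t\lambda_i$ and $p=tn\kappa$. Since $\sum_iz_i=0$, we may subtract $F'(1+\kappa)z_i$ inside each bracket. The function $F$ is convex, with $F''\ge F''(3)>0$ on $[0,3]$, so each bracket is then at least $\frac12F''(3)\min(z_i^2,|z_i|)$. Summing over the $k$ exchanges proves Eqn.~(\ref{eqn:trace}).

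\paragraph{Step 7: Repeated rows.}
It remains to compare the second terms of $\Phi^{\mathrm u}$ and $\Phi^{\mathrm{lev}}$. Let $S^{\mathrm u}=A_{r-2}^{\mathrm u}$ and $S^{\mathrm{lev}}=A_{r-2}^{\mathrm{lev}}$, and define
\begin{align*}
\Psi(S)&=\sum_ih_i\,\theta_i^T[\varphi(S+2\kappa P_i)-\varphi(S)]\theta_i,\\
J_i&=\E\,\theta_i^T[\varphi(S^{\mathrm u}+2\lambda_iP_i)-\varphi(S^{\mathrm u}+2\kappa P_i)]\theta_i .
\end{align*}
The value of $\sum_ih_ia_i^{(2)}(\varphi)$ for UNIF, minus its value for LEV, equals
\begin{equation}
\label{eqn:three}
\big[\E\tr\varphi(S^{\mathrm u})-\E\tr\varphi(S^{\mathrm{lev}})\big]+\big[\E\Psi(S^{\mathrm u})-\E\Psi(S^{\mathrm{lev}})\big]+\sum_ih_iJ_i .
\end{equation}
The first term is at least $-C\kappa M$, by Eqn.~(\ref{eqn:trace}).

The second term is $O(\kappa M)$ by Eqn.~(\ref{eqn:lip}), once we show that $\Psi$ is $C\kappa$-smooth. Put $\mu_i(\nu)=\theta_i^Te^{-\nu(S+\lambda P)}\theta_i$. Expanding in powers of $2\kappa$ by Duhamel's formula, the contribution of one exponential $e^{-\tau x}$ to $\Psi(S+\lambda P)$ is
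\[
\sum_{k\ge1}(-2\kappa)^k\int_{\tau_0+\dots+\tau_k=\tau}\ \sum_ih_i\prod_{l=0}^k\mu_i(\tau_l).
\]
We have $0\le\mu_i\le1$. For $j\ge1$, Eqns.~(\ref{eqn:duhamel}) and~(\ref{eqn:diag}) bound both $|\partial_\lambda^j\mu_i(\nu)|$ and $\sum_ih_i|\partial_\lambda^j\mu_i(\nu)|$ by $\nu^j$. By the Leibniz rule, the $j$th derivative of the integrand is at most $\tau^j$ in absolute value. The $j$th derivative of the series is thus at most $\tau^j(e^{2\kappa\tau}-1)=O(\kappa)$ for $j=1,2$, as required.

For the third term, choose $F\in\mathcal{C}$ with $F'=-\varphi$, and take $S=S^{\mathrm u}$ in Step~5. Then $F''(1)=2$ and $J_i=-\int_{2\kappa}^{2\lambda_i}G_i''$. There are two cases.
\begin{itemize}
\item If $z_i>\kappa$, then $h_i\le2tz_i$. Also $|J_i|\le C\min(z_i,1)$, because $G_i'$ and $G_i''$ are bounded. These rows contribute at least $-CpD$.
\item If $z_i\le\kappa$, then Eqn.~(\ref{eqn:curv}) gives $J_i=-4z_i+O(|z_i|(\kappa+\omega_i))$. By Eqn.~(\ref{eqn:light}), the errors contribute $O(\kappa M)$. Since $\sum_{z_i\le\kappa}z_i\le0$,
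\[
\sum_{z_i\le\kappa}h_iz_i=t\sum_{z_i\le\kappa}(z_i^2+\kappa z_i)\le pD .
\]
These rows contribute at least $-4pD-C\kappa M$.
\end{itemize}
The expression~(\ref{eqn:three}) is therefore at least $-CpD-C\kappa M$.

\paragraph{Step 8: Conclusion.}
Eqn.~(\ref{eqn:trace}) with $F=f$, combined with Step~7, gives
\[
\Phi^{\mathrm u}-\Phi^{\mathrm{lev}}\ge(c-Ct)pD-C\kappa M .
\]
By Eqns.~(\ref{eqn:M}) and~(\ref{eqn:lev}),
\[
\Phi^{\mathrm u}-t\,\cR_{LEV}\ge p\big[(c-Ct-C\kappa)D-C\kappa^{3/2}\sqrt D-C\kappa^3\big].
\]
For small $t$ and $\kappa$, the arithmetic-geometric mean inequality bounds the right side below by $p(c'D-C'\kappa^3)$, with absolute constants $c',C'>0$. Corollary~\ref{cor:second} gives $p/2\le t\,\cR_{LEV}\le2p$. The theorem now follows from Eqn.~(\ref{eqn:unif}). \qed

\subsection{Proof of Proposition~\ref{prop:anova}}
\label{sxn:pf-anova}

Take the normalized group indicators as the columns of $U$. Then $A$ is diagonal, with entries $1+\Delta_{jj}=\kappa K_j$, where $K_j\sim\mathrm{Bin}(r,1/p)$ counts the draws from group $j$. The event $\cE$ depends only on the group labels of the draws. Residuals sum to zero within each group, so, given these labels, $g_j$ has mean zero and variance $A_{jj}\Omega_{jj}$. By symmetry,
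\[
\E_*\|R_m\|^2=V\,\E_*\frac{\Delta_{11}^{2m}}{A_{11}},\qquad
\E_*\tr\Big(dd^T-\sum_{j+k<2m}T_jT_k^T\Big)=V\,\E_*\Big[\Delta_{11}^{2m}\Big(2m+\frac1{A_{11}}\Big)\Big].
\]
The second formula uses $x^{-1}-xQ_m(x)=(x-1)^{2m}(2m+1/x)$. On $\cE$ we have $1/A_{11}\ge2/3$, and Lemma~\ref{lem:band}(iii) gives $\E_*\Delta_{11}^{2m}\ge\frac12\E\Delta_{11}^{2m}$.

Since $1/p\le1/2$, all central moments of a Bernoulli$(1/p)$ variable are nonnegative. Keeping only the terms in which the draws are matched in pairs, and using $m\le r/2$, we get
\[
\E\Delta_{11}^{2m}\ge(2m-1)!!\,\Big(\frac r2\Big)^m\Big(\frac{\kappa^2}{2p}\Big)^m\ge\Big(\frac{m\kappa}{4e}\Big)^m .
\]
This proves the first claim. The second follows on replacing $\E_*T_jT_k^T$ by $\E T_jT_k^T$, at a total cost of $C\delta V$ by Eqn.~(\ref{eqn:uncond}). \qed

\subsection{Proof of Proposition~\ref{prop:cubic}}
\label{sxn:pf-cubic}

Let $\kappa=p/r$ and $t=r/n\le\kappa^4$, and for now let $b$ range over $[-1/4,1/4]$. Both methods have $\max_i\kappa_i\le3\kappa/2$, so both have $\delta\le\kappa^8$ when $C$ is large. By Lemma~\ref{lem:band}(ii), $a_i^{(2)}(Q_4)=O(1)$. Eqns.~(\ref{eqn:riskpoly}) and~(\ref{eqn:palm}) with $m=4$ give
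\[
\frac tp(\cR_{UNIF}-\cR_{LEV})=\Lambda(b)+O(\kappa^4),
\]
where
\[
\Lambda(b)=\frac1p\E\tr Q_4(A^{\mathrm u})A^{\mathrm u}-\frac1n\sum_ia_i^{(1),\mathrm{lev}}(Q_4).
\]
Under UNIF the added matrices are affine in $b$, and under LEV their probabilities are. Hence $\Lambda$ is a polynomial of degree at most eight, and $\Lambda(0)=0$. The coefficients of any such polynomial are bounded by an absolute constant times its maximum modulus on $[-1/4,1/4]$.

The average of $(\ell_i-1)^2$ is $2b^2$, so Eqn.~(\ref{eqn:gap}) gives $\Lambda(b)=2\kappa b^2+O(\kappa^2)$ on this interval. Consequently
\begin{equation}
\label{eqn:Lambda}
\Lambda(b)=\Lambda'(0)\,b+2\kappa b^2+O(\kappa^2b^2).
\end{equation}
For the same reason, terms that are uniformly $O(\kappa^3)$ change $\Lambda'(0)$ by only $O(\kappa^3)$. We compute $\Lambda'(0)$ to that accuracy.

Let $\langle\cdot\rangle$ denote the average over independent uniform indices $i,j$. For fixed $i$, the average of $p\rho_{ij}^4$ over $j$ is $5/6$ if $\theta_i$ is an axis and $2/3$ if it is a diagonal. Thus
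\[
p\,\langle(\ell_i-1)\rho_{ij}^4\rangle=\Big(\frac23\cdot\frac56-\frac13\cdot2\cdot\frac23\Big)b=\frac b9 .
\]
For $k\ge1$, the moment $\E Z_1^k$ equals $\kappa^k\langle\ell_i^k\rangle I/p$ under UNIF and $\kappa^kI/p$ under LEV. Neither has a term linear in $b$, and so neither does $\E\xi_1^k$.

\emph{The UNIF term.} By Lemma~\ref{lem:band}(ii), it equals $1+p^{-1}\E\tr(\Delta^2-\Delta^3+\Delta^4)+O(\kappa^3)$. When we expand over the draws, every term reduces to moments of a single draw, except the crossing term
\[
\frac{r(r-1)}p\,\E\tr Z_1Z_2Z_1Z_2=\kappa^2p\,\langle\ell_i^2\ell_j^2\rho_{ij}^4\rangle+O(\kappa^3).
\]
Its linear coefficient is $4\kappa^2/9+O(\kappa^3)$.

\emph{The LEV term.} Expand $Q_4(I+\Delta'+\zeta_i)$, with $\Delta'$ and $\zeta_i$ as in Step~4. A product with $j$ factors $\zeta_i$ and $k$ factors $\Delta'$ contributes $O(\kappa^{j+\lceil k/2\rceil})$. Among the products with $j+\lceil k/2\rceil\le2$, only $-4\Delta'\zeta_i\Delta'$ and $5\Delta'^4$ have means that depend on $b$. Since $n^{-1}\sum_iP_i=I/p$, their $b$-dependent parts contribute
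\[
-4\kappa^2p\,\langle\ell_j\rho_{ij}^4\rangle+5\kappa^2p\,\langle\ell_i\ell_j\rho_{ij}^4\rangle+O(\kappa^3).
\]
The linear coefficient is $(-4+10)\kappa^2/9+O(\kappa^3)$.

Subtracting, $\Lambda'(0)=-2\kappa^2/9+O(\kappa^3)$. At $b=\kappa/18$, Eqn.~(\ref{eqn:Lambda}) gives $\Lambda(b)=-\kappa^3/162+O(\kappa^4)$. Since $(t/p)\cR_{UNIF}=1+O(\kappa)$ by Corollary~\ref{cor:second}, the proposition follows. \qed

\end{document}
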